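# Optimal Signal Variance Estimation for Feature Selection in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features in a latent factor model can be ranked by their signal-to-noise ratio (SNR). Kansabanik and Barbu bounded the error of the underlying signal variance estimates under probabilistic PCA (PPCA). For $n$ observations of $d$ features, their bound decays no faster than $\sqrt{d/n}$. This paper sharpens that bound and then determines the minimax rate, allowing the number of factors $r$ to be a small fraction of $\min(n,d)$. The rate changes abruptly at the spectral threshold $\sqrt{d/n}$. When the weakest factor exceeds the threshold by any fixed proportion, a new polynomial-time estimator attains the minimax rate, which is as small as $\sqrt r/n$ for weak features. Below the threshold, errors of order $1/\sqrt n$ are unavoidable. No incoherence or condition-number assumption is made. The same construction gives finite-sample bounds and feature recovery under arbitrary unequal noise variances, without pervasive factors.

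## I. Introduction

SNR-based feature selection fits a low-rank model $x=W\gamma+\epsilon$ to each class and keeps the features best explained by the factors [1]. The score of feature $i$ is its signal variance $\theta_i=(WW^\top)_{ii}$ divided by its noise variance. How weak a feature can be and still be found depends on how well $\theta_i$ can be estimated.

The main finite-sample theorem of Kansabanik and Barbu [1] concerns the maximum likelihood (ML) estimate $\hat\theta_i$ under PPCA. Let $\Sigma$ be the covariance of $x$ and let $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$. They show that, for $n\gtrsim r(\Sigma)+t$ and with probability $1-O(e^{-t})$,

$$|\hat\theta_i-\theta_i|\lesssim \Sigma_{ii}\sqrt{\frac tn}+\min\Big\{\|\Sigma\|\sqrt{\frac{r(\Sigma)+t}{n}},\ \Sigma_{ii}\Big\}.\tag{1}$$

This bound gets worse as the factors get stronger, and it is large even for a pure noise feature. For Latent Factor Analysis (LFA), where the noise variances differ, they obtain the asymptotic order $\sqrt{d/n}$ under pervasive factors. They ask for a finite-sample version and suggest sample splitting.

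This paper studies the best accuracy that any estimator can have. Its contributions are as follows.

- **A sharper bound for the ML estimate** (Theorem 2). It removes $\|\Sigma\|$ from (1), adapts to the feature, and needs no eigengap.
- **The minimax rate and its phase transition** (Theorems 3 and 4). This is the main result. A new estimator attains the rate down to the exact spectral threshold. The ML estimate does not.
- **The optimal order of the SNR needed for feature recovery** above that threshold (Corollary 1).
- **Finite-sample bounds under LFA** (Theorem 5) for the signal variance, noise variance and SNR. They concern the new estimator, not the EM estimate used in [1].

## II. Related Work

### A. Asymptotic & Non-asymptotic Analysis

Bai and Li [3] developed the likelihood theory of large factor models with pervasive factors. Zhang, Barigozzi and Cho [4] give finite-sample simultaneous inference for a fixed number of pervasive factors. Yan, Chen and Fan [5] obtain entrywise distributional results for $WW^\top$ with weaker factors, assuming incoherence and a logarithmic margin in signal strength. Zhou and Chen [6] remove the condition number from row-wise subspace bounds.

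The closest work is that of Fan, Yan and Zheng [7], who treat $\theta_i$ under the name systematic risk. In the notation below, their expansion requires $\lambda_r\gtrsim\max(1,d/n)\ln(n+d)$. Their row-wise loading bound carries a factor $r\ln^2(n+d)$ and includes a term of relative order $\max(1,d/n)/\lambda_r$. Theorem 3 requires only $\lambda_r\ge(1+\eta)\sqrt{d/n}$, has neither loss, and is matched by a lower bound. On the other hand, [7] allows correlated and non-Gaussian noise, which we do not. Zhu [8] gives minimax results under weak factors for a different target, an entry of the noiseless data matrix.

### B. Phase Transitions in Spiked Models

The threshold $\sqrt{d/n}$ for sample eigenvalues and eigenvectors goes back to [9], [10]. Its role in testing was established in [11], [12], and our lower bound below the threshold adapts the second-moment method of [12]. Lemma 2 uses a block reduction of the kind in [13]. The scale $\sqrt r/n$, and the random-sign prior that yields it, are familiar from regression with observed covariates [14].

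### C. Instrumental Variables and Sample Splitting

Madansky [15] used one group of features as instruments for another. Ihara and Kano [16] estimated noise variances from two disjoint groups. Our estimator builds on these fixed-dimensional methods.

Fitting two nuisance regressions on separate samples is the double cross-fitting of [17]. Adding and subtracting noise to create independent copies is data fission [18]. The removal of spectral bias by asymmetry appears in [19], [20]. What is new here is a combination of these devices, and its analysis, that gives the optimal rate for growing $r$ down to the threshold.

## III. Signal to Noise Ratio (SNR) for Feature Selection

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the smallest singular value, and $e_i$ for a coordinate vector. An $r$-frame is a matrix with $r$ orthonormal columns. Throughout, $1\le r<d$, $\rho=\sqrt{d/n}$, and $t\ge1$ is a confidence parameter.

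The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may change between lines. They are universal, except that they may depend on the margin $\eta\in(0,1)$ in statements that involve it.

### B. Low-rank Generative Models

The rows of $X\in\mathbb R^{n\times d}$ are i.i.d. copies of $x=W\gamma+\epsilon$, with $W\in\mathbb R^{d\times r}$ and $r$ known. We assume the following.

- **(A1)** $\gamma\sim\mathcal N(0,I_r)$ and $\epsilon\sim\mathcal N(0,\Psi)$ are independent, and $\Psi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$.
- **(A2)** For PPCA only, $\Psi=\sigma^2I_d$.

Thus $\Sigma=WW^\top+\Psi$ and $\mathrm{SNR}_i=\theta_i/\sigma_i^2$. The set of true features is $S=\{i:\theta_i>0\}$, and $m=|S|$.

Under PPCA, write $WW^\top=\sigma^2U\Lambda U^\top$, where $U$ is an $r$-frame and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r\ge0$. Put

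$$\kappa=1+\frac1{\max(\lambda_r,\rho)},\qquad\text{so that}\qquad\kappa^2\le\frac{4n}{\min(n,d)}.\tag{2}$$

Let $\hat\Sigma=X^\top X/n=\sum_jl_ju_ju_j^\top$ with $l_1\ge\dots\ge l_d$. The ML estimates [2] are

$$\hat\sigma^2=\frac1{d-r}\sum_{j>r}l_j,\qquad\hat A=\sum_{j\le r}(l_j-\hat\sigma^2)u_ju_j^\top,\qquad\hat\theta_i=\hat A_{ii}.$$

### C. Estimation of SNR

A *view* is an $r$-dimensional linear function of $x$. The basic step uses two views with independent noise, each serving as an instrument for the other.

**Algorithm 1: Two-View Estimation**

*Input:* a scalar target $y$, views $z_1,z_2$, and three disjoint batches of $k$ observations. Let $\mathbb E_j$ denote the average over batch $j$.

1. Compute $\hat\beta_1=(\mathbb E_1z_2z_1^\top)^{-1}\mathbb E_1z_2y$ and $\hat\beta_2=(\mathbb E_2z_1z_2^\top)^{-1}\mathbb E_2z_1y$.
2. Return $\check\psi=\mathbb E_3[(y-\hat\beta_1^\top z_1)(y-\hat\beta_2^\top z_2)]$ and $\check\theta=\mathbb E_3y^2-\check\psi$.

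Dividing the features between the views would lose a constant in the threshold. Under PPCA we instead add and subtract a random frame.

**Algorithm 2: SNR Estimation for PPCA**

*Input:* $X,r,\eta,t$, and a sufficiently large constant $L=L(\eta)$.

1. Set aside three batches of size $k=\lfloor\eta n/12\rfloor$. Let $V$ contain the top $r$ sample eigenvectors of the remaining observations.
2. For a unit vector $v$, let $\bar V$ be an orthonormal basis of the range of $(I-vv^\top)V$. Draw a uniform $r$-frame $O$ orthogonal to $v$ and $\bar V$. Define $\check\theta(v),\check\psi(v)$ by Algorithm 1 with
$$y=v^\top x,\qquad z_1=(\bar V+O)^\top x,\qquad z_2=(\bar V-O)^\top x.$$
3. Set $\check\sigma^2=\check\psi(o)$ for a uniform unit vector $o$. Set $\bar\sigma^2=n\hat\sigma^2/(n-r)$.
4. For each $i$, project $\check\theta(e_i)$ onto the interval $I_1$ and then onto $I_2$, where
$$I_1=\hat\Sigma_{ii}-\check\sigma^2\pm L\hat\Sigma_{ii}\sqrt{t/n},\qquad I_2=\hat\Sigma_{ii}-\bar\sigma^2\pm L\big(\hat\Sigma_{ii}\sqrt{t/n}+\bar\sigma^2r/\sqrt{nd}\big).$$
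5. Return the result $\tilde\theta_i$ and $\widetilde{\mathrm{SNR}}_i=\tilde\theta_i/\check\sigma^2$.

**Algorithm 3: SNR Estimation for LFA**

1. Form five batches of size $k=\lfloor n/5\rfloor$. Put $q_j=\mathbb E_4x_j^2$ and $\bar x_j=x_j/\sqrt{q_j}$.
2. Assign each feature to $J_1$ or $J_2$ by a fair coin. For $a=1,2$, let $V_a$ contain the top $r$ eigenvectors of $\mathbb E_5\bar x_{J_a}\bar x_{J_a}^\top$.
3. For each $i$, run Algorithm 1 with $y=x_i$ and $z_a=V_a^\top\bar x_{J_a}$, replacing $\bar x_i$ by zero in the views.
4. Return $\tilde\theta_i=\check\theta$, $\tilde\sigma_i^2=\check\psi$ and $\widetilde{\mathrm{SNR}}_i=\tilde\theta_i/\tilde\sigma_i^2$.

Any quantity left undefined by a rank deficiency or a zero denominator is set to zero.

## IV. Theoretical Analysis

Algorithms 2 and 3 both rest on the following bound. All proofs are in the Supplementary.

**Theorem 1 (Two-View Estimation Error Bound).** *Let $y=w^\top\gamma+\epsilon_0$ and $z_a=H_a(\gamma+\epsilon_a)$ for $a=1,2$, with $H_a$ invertible. Suppose that $\gamma\sim\mathcal N(0,I_r)$, $\epsilon_0\sim\mathcal N(0,\psi)$ and $\epsilon_a\sim\mathcal N(0,N_a)$ are independent, with $\psi>0$ and $I+N_a\preceq\nu I$. Put $\theta=\|w\|^2$ and $\varphi^2=\psi+\max_aw^\top N_aw$. If $\nu^2(r+t)\le ck$, then with probability at least $1-Ce^{-t}$,*

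$$|\check\psi-\psi|\lesssim\varphi^2\sqrt{\frac tk},\qquad|\check\theta-\theta|\lesssim\sqrt{\frac{\nu\theta(\psi+\nu\theta)t}k}+\nu\psi\frac{\sqrt{(r+t)t}}k.$$

Inverting an estimated $r\times r$ matrix usually creates a bias of order $r/k$. No such term appears here, because the error of $\hat\beta_a$ is exactly a scalar multiple of a conditionally centered Gaussian vector.

### A. PPCA

We begin with the estimate analyzed in [1].

**Theorem 2 (Eigengap-Free Bound for the ML Estimate).** *Assume (A1)–(A2), and fix $i$ and $t\le n$. With probability at least $1-Ce^{-t}$,*

$$|\hat\theta_i-\theta_i|\lesssim\theta_i\sqrt{t/n}+\sigma^2\sqrt{(d+t)/n}.\tag{3}$$

*If $r+t\le c\min(n,d)$, then with the same probability,*

$$|\hat\theta_i-\theta_i|\lesssim\sqrt{\frac{\theta_i(\theta_i+\kappa\sigma^2)t}n}+\kappa\sigma^2\frac{r+t}n+\sigma^2B_i,\qquad B_i=\sum_{j\le r}\frac{\rho^2U_{ij}^2}{\lambda_j+\rho}.\tag{4}$$

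**Comparison with (1).** The operator-norm term in (1) is at least $\sigma^2\sqrt{(1+\lambda_1)(d+t)/n}$. Hence (3) improves it by a factor $\sqrt{1+\lambda_1}$, up to a constant, with no effective-rank condition. The cap by $\Sigma_{ii}$ remains available, since $0\le\hat\theta_i\le\hat\Sigma_{ii}$. For a noise feature and $\lambda_r\ge1$, (4) gives $\sigma^2(r+t)/n$.

**The ML estimate is biased.** Take $\sigma=1$. If $\theta_i=0$ and $\lambda_1=\dots=\lambda_r\to\infty$, then $n\hat\theta_i$ tends to the squared norm of the projection of $Xe_i$ onto the realized factors. This is a $\chi_r^2$ variable, so the term $r/n$ is real.

Next let $r=1$, $W=\sqrt\lambda e_i$ and $n,d\to\infty$, with $\rho<1$ and $\lambda>\rho$ fixed. By [10], $l_1\to(1+\lambda)(1+\rho^2/\lambda)$ and $(e_i^\top u_1)^2\to(\lambda^2-\rho^2)/(\lambda^2+\lambda\rho^2)$. Since $\hat\sigma^2\to1$,

$$\hat\theta_i-\theta_i\to-\frac{\rho^4(1+\lambda)}{\lambda^2(\lambda+\rho^2)}\ne0.$$

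Algorithm 2 removes both biases.

**Theorem 3 (Two-View Signal Variance and SNR Error Bound).** *Assume (A1)–(A2), fix $\eta$ and $i$, and let $r+t\le c\min(n,d)$. With probability at least $1-Ce^{-t}$, the output of Algorithm 2 satisfies*

$$|\tilde\theta_i-\theta_i|\lesssim\Sigma_{ii}\sqrt{t/n}+\sigma^2r/\sqrt{nd}.\tag{5}$$

*If $\lambda_r\ge(1+\eta)\sqrt{d/n}$, then with the same probability and $s=\mathrm{SNR}_i$,*

$$\frac{|\tilde\theta_i-\theta_i|}{\sigma^2}+|\widetilde{\mathrm{SNR}}_i-s|\lesssim\Big(s+\sqrt{\min(1,\kappa s)}\Big)\sqrt{\frac tn}+\kappa\frac{\sqrt{(r+t)t}}n.\tag{6}$$

To state optimality, let $\mathcal P(\lambda,s)$ be the set of PPCA models with $\lambda_r\ge\lambda$ and $\mathrm{SNR}_i\le s$. Let $\mathcal R(\lambda,s)$ be the infimum of all $\Delta$ for which some estimator $T$ satisfies

$$\sup_{\mathcal P(\lambda,s)}\mathbb P\big(|T-\theta_i|\ge\sigma^2\Delta\big)\le\tfrac14.$$

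**Theorem 4 (Minimax Rate and Phase Transition).** *Fix $\eta$, and let $r\le c\min(n,d)$ and $s>0$.*

*(i) If $\lambda\ge(1+\eta)\sqrt{d/n}$, then with $\kappa=1+1/\lambda$,*

$$\mathcal R(\lambda,s)\asymp\min\Big\{s,\ \frac{s+\sqrt{\min(1,\kappa s)}}{\sqrt n}+\frac{\kappa\sqrt r}n\Big\}.$$

*(ii) If $0\le\lambda\le(1-\eta)\sqrt{d/n}$, then*

$$\mathcal R(\lambda,s)\gtrsim\min\Big\{s,\ \frac{1+s}{\sqrt n}\Big\}.$$

*The reverse inequality in (ii) holds if $r\le\sqrt d$ or if $\sigma^2$ is known. Both lower bounds hold even when $\sigma^2$ is known.*

**Two regimes.** The outer minimum with $s$ corresponds to always answering zero. The other term is attained by Algorithm 2, which is given none of $s,\lambda,\sigma^2$, or by $\hat\Sigma_{ii}-\sigma^2$ in (ii) when $\sigma^2$ is known.

For example, take $d=n$ and $s=n^{-1/2}$. At $\lambda=0.99$, no method beats the zero estimator by more than a constant factor. At $\lambda=1.01$, the optimal error is $n^{-3/4}+\sqrt r/n$.

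**From estimation to recovery.** Since (6) is small for weak features, it separates them from noise at a much lower SNR than (1) does.

**Corollary 1 (Optimal Feature Recovery for PPCA).** *Assume (A1)–(A2) and $\lambda_r\ge\lambda\ge(1+\eta)\rho$, and put $\kappa=1+1/\lambda$. Let $\delta\in(0,1)$, $t=\ln(Cd/\delta)$ and $r+t\le c\min(n,d)$. If*

$$\min_{i\in S}\mathrm{SNR}_i\ge C\kappa\sqrt{(r+t)t}/n,$$

*then with probability at least $1-\delta$ the $m$ largest $\tilde\theta_i$ are exactly those with $i\in S$. If the right side is replaced by $c\kappa\sqrt{(r+\ln d)\ln d}/n$, then every selector fails with probability at least $1/2$ on some such model, even when it is told $m$.*

The corresponding condition in [1] requires an SNR of order at least $\min\{1,\sqrt{(1+\lambda_1)d/n}\}$.

### B. LFA

Let $w_j^\top$ be row $j$ of $W$. We measure factor strength by the scale-invariant quantity

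$$\lambda_*=\lambda_{\min}\Big(\sum_jw_jw_j^\top/\Sigma_{jj}\Big).$$

**Theorem 5 (Non-Asymptotic Bounds and Feature Recovery for LFA).** *Assume (A1). Let $\delta\in(0,1)$ and*

$$n\ge C\big(r+t+\ln(2d/\delta)\big),\qquad\lambda_*\ge C\big(\sqrt{d/n}+\ln(2r/\delta)\big).\tag{7}$$

*Fix a set $F$ of features. With probability at least $1-\delta-C|F|e^{-t}$, the output of Algorithm 3 satisfies, for all $i\in F$,*

$$|\tilde\theta_i-\theta_i|\lesssim\sqrt{\frac{\theta_i\Sigma_{ii}t}n}+\sigma_i^2\frac{\sqrt{(r+t)t}}n,\qquad|\tilde\sigma_i^2-\sigma_i^2|\lesssim\Sigma_{ii}\sqrt{\frac tn}.\tag{8}$$

*On this event the following also hold.*

*(i) If $i\in F$ and $s=\mathrm{SNR}_i$ satisfies $(1+s)\sqrt{t/n}\le c$, then*
$$|\widetilde{\mathrm{SNR}}_i-s|\lesssim\sqrt{s(1+s)^3t/n}+\sqrt{(r+t)t}/n.$$

*(ii) If $F=\{1,\dots,d\}$ and $\min_{i\in S}\mathrm{SNR}_i\ge C\sqrt{(r+t)t}/n$, then the $m$ largest $\tilde\theta_i/q_i$ are exactly those with $i\in S$.*

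The score in (ii) estimates $\mathrm{SNR}_i/(1+\mathrm{SNR}_i)$, which orders the features as the SNR does.

**Dependence on the dimension.** The order $\sqrt{d/n}$ in [1] vanishes only when $d=o(n)$, and it assumes $\lambda_*\asymp d$. Condition (7) allows $d\gg n$, a vanishing fraction of true features, and arbitrary ratios between the noise variances.

## V. Conclusion

The accuracy with which a signal variance can be estimated depends on which side of $\sqrt{d/n}$ the weakest factor lies. Above the threshold, the two-view estimator is minimax optimal and recovers features at the smallest possible order of SNR. Below it, nothing improves in order on the better of zero and the sample variance minus the true noise variance.

Theorem 4 leaves two cases open. One is the critical window $\lambda=(1+o(1))\sqrt{d/n}$. The other lies below the threshold when $\sigma^2$ is unknown and $r\gg\sqrt d$, where (5) has the additional term $r/\sqrt{nd}$. The analysis assumes Gaussian data and known $r$, and its constants have not been optimized.

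## VI. Supplementary

We use five standard facts. Each of (F1)–(F4) holds with probability at least $1-Ce^{-t}$.

**(F1)** If $G$ is a $k\times p$ standard Gaussian matrix, then $\big|\|Gv\|-\sqrt k\big|\le\sqrt p+\sqrt{2t}$ for all unit $v$.

**(F2)** Let $a,b\in\mathbb R^p$ be centered and jointly Gaussian, with covariances at most $\alpha^2I$ and $\beta^2I$. If $p,t\le k$, the average of $k$ independent copies of $ab^\top$ is within $C\alpha\beta\sqrt{(p+t)/k}$ of its mean in operator norm.

**(F3)** If $Z$ has $k$ independent $\mathcal N(0,\Omega)$ rows with $\Omega\preceq2I_p$, and $t\le k$, then $\|ZZ^\top-(\operatorname{tr}\Omega)I_k\|\lesssim\sqrt{pk}+k$.

**(F4)** If $M$ is fixed with rank at most $q$, and $O$ is a uniform frame in $\mathbb R^p$ with at most $q$ columns, then $\|MO\|\lesssim\|M\|\sqrt{(q+t)/p}$.

**(F5)** Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most 1. If its mean is at least $\mu I$, then the sum is at least $\mu I/2$ with probability at least $1-re^{-\mu/8}$.

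Fact (F1) is the Gaussian singular value bound, and (F2)–(F3) are Bernstein's inequality on a net of the sphere [21]. Fact (F4) follows from (F1) by writing $O=G(G^\top G)^{-1/2}$, and is trivial when $q+t\ge cp$. Fact (F5) is the matrix Chernoff bound [22]. In each proof we work on the intersection of the events invoked.

### A. Proofs

**Proof of Theorem 1.** The fitted values $f_a=\hat\beta_a^\top z_a$ are unchanged by invertible transformations of the views, so take $H_a=I$.

The variable $u=y-w^\top z_1=\epsilon_0-w^\top\epsilon_1$ is independent of $z_2$ and has variance $\varphi_1^2\le\varphi^2$. Write $z_1=\tilde z+bu$ with $b=\operatorname{cov}(z_1,u)/\varphi_1^2$. By joint Gaussianity, $u$ is independent of $(\tilde z,z_2)$. Moreover,

$$\mathbb Ez_2\tilde z^\top=I,\qquad\operatorname{cov}(\tilde z)+\varphi_1^2bb^\top\preceq\nu I.$$

Let $M=\mathbb E_1z_2\tilde z^\top$. By (F2), $\|M-I\|\le1/2$ and $\mathbb E_1z_2z_2^\top\preceq2\nu I$. Conditionally on the values of $(\tilde z,z_2)$ in batch 1, the vector $\xi=M^{-1}\mathbb E_1z_2u$ is therefore centered Gaussian with covariance at most $(8\nu\varphi_1^2/k)I$. Since $\mathbb E_1z_2z_1^\top=M(I+\xi b^\top)$,

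$$\Delta_1:=\hat\beta_1-w=\frac{\xi}{1+b^\top\xi}.$$

The conditional variance of $b^\top\xi$ is at most $8\nu^2/k$, so $|b^\top\xi|\le1/2$ with the required probability. Gaussian tail bounds then give, for any fixed $v$,

$$\|\Delta_1\|\lesssim\varphi\sqrt{\nu(r+t)/k},\qquad|v^\top\Delta_1|\lesssim\|v\|\varphi\sqrt{\nu t/k}.$$

The same holds for $\Delta_2=\hat\beta_2-w$, which is independent of $\Delta_1$. Put $\omega=\nu\sqrt{(r+t)/k}\le1$. Taking $v=\Delta_2$ yields

$$|\Delta_1^\top\Delta_2|\lesssim\varphi^2\omega\sqrt{t/k}.$$

Now condition on batches 1 and 2. We have $y-f_a=\epsilon_0-\Delta_a^\top\gamma-\hat\beta_a^\top\epsilon_a$, so $\check\psi$ has mean $\psi+\Delta_1^\top\Delta_2$. The standard deviation of $y-f_a$ is at most $\varphi+\sqrt\nu\|\Delta_a\|\lesssim\varphi$. The bound on $\check\psi$ follows from (F2).

Similarly, $\check\theta=\mathbb E_3[yf_2+f_1(y-f_2)]$ has mean $\theta-\Delta_1^\top\Delta_2$. Put $\bar\varphi^2=\psi+\nu\theta\ge\varphi^2$. The standard deviations of $y$ and $y-f_2$ are $O(\bar\varphi)$, and that of $f_a$ is $O(\sqrt{\nu\theta}+\bar\varphi\omega)$. By (F2),

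$$|\check\theta-\theta|\lesssim\big(\bar\varphi\sqrt{\nu\theta}+\bar\varphi^2\omega\big)\sqrt{t/k}.$$

The inequality $\bar\varphi^2\omega\le\psi\omega+\bar\varphi\sqrt{\nu\theta}$ finishes the proof. ∎

**Setup for PPCA.** By scaling and rotation of the factors, take $\sigma=1$ and $W=U\Lambda^{1/2}$. Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Subscripts $11$, $21$ and $22$ denote blocks in this basis. Write

$$Y=XU=G(I+\Lambda)^{1/2},\qquad Z=XU_\perp,$$

where $[G,Z]$ is standard Gaussian. Put $\bar\rho=\rho+\sqrt{2t/n}$, $l_-=\max(0,1-\bar\rho)^2$ and $l_+=(1+\bar\rho)^2$. By (F1) and interlacing,

$$\hat\Sigma\succeq l_-\Sigma,\qquad l_{r+1}\le\|\hat\Sigma_{22}\|\le l_+,\qquad l_+-l_-\lesssim\bar\rho+\bar\rho^2.\tag{9}$$

When $t\le cd$ we also have $\bar\rho\le2\rho$.

**Proof of Theorem 2.** Let $P=\sum_{j>r}u_ju_j^\top$ and $R=P(\hat\Sigma-\hat\sigma^2I)$. Then

$$\hat A=\hat\Sigma-\hat\sigma^2I-R,\qquad\operatorname{tr}R=0,\qquad\pm R\preceq(l_+-l_-)P.$$

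Also $\hat\sigma^2\in[l_-,l_+]$, and $\hat\sigma^2\le\operatorname{tr}\hat\Sigma_{22}/(d-r)\lesssim1$ by interlacing and (F2).

Let $Q$ project onto the orthogonal complement of $Xu_1,\dots,Xu_r$ in $\mathbb R^n$, so that $QX=XP$. Put $\tau=(d-r)/n$ and $E=ZZ^\top/n-\tau I$. By (F3), $\|E\|\lesssim1+\rho$. The range of $Q$ is invariant under $XX^\top/n=YY^\top/n+\tau I+E$. The eigenvalues there are at least $\tau-\|E\|$ and at most $l_{r+1}\le\tau+\|E\|$. Hence

$$\|QY\|^2/n\le\|QYY^\top\|/n\le2\|E\|\lesssim1+\rho.\tag{10}$$

Put $v_1=U^\top e_i$ and $v_2=U_\perp^\top e_i$.

*Proof of (3).* By (F2), $|\hat\Sigma_{ii}-1-\theta_i|\lesssim(1+\theta_i)\sqrt{t/n}$. If $\rho\le1$, then

$$|\hat\theta_i-\hat\Sigma_{ii}+1|\le|\hat\sigma^2-1|+\|R\|\lesssim\bar\rho.$$

If $\rho>1$, then (10) and $\|Zv_2\|^2\lesssim n$ give

$$0\le\hat\Sigma_{ii}-\hat\theta_i=\|Q(Yv_1+Zv_2)\|^2/n+\hat\sigma^2(1-P_{ii})\lesssim\rho.$$

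Either case proves (3). We prove (4) in three steps.

*Step 1.* We show that for all $v\in\mathbb R^r$,

$$|v^\top R_{11}v|\lesssim\rho^2v^\top(\Lambda+\rho I)^{-1}v.\tag{11}$$

If $\rho\le1/4$, then $l_-\ge1/4$. By (9),

$$P\preceq C\rho(\hat\Sigma-l_-I+\rho I)^{-1}\preceq4C\rho(WW^\top+\rho I)^{-1}.$$

Together with $\pm R\preceq C\rho P$, this gives (11).

If $\rho>1/4$, use $v^\top R_{11}v=\|QYv\|^2/n-\hat\sigma^2\|PUv\|^2$. Both terms are $O(\rho\|v\|^2)$, the first by (10). The vector $f=G(G^\top G)^{-1}(I+\Lambda)^{-1/2}v$ satisfies $Y^\top f=v$ and, by (F1), $n\|f\|^2\lesssim v^\top(I+\Lambda)^{-1}v$. We have

$$QYv=QYY^\top f,\qquad PUv=PX^\top f-PU_\perp Z^\top f.$$

By (10) and $\|XP\|^2\le\|Z\|^2\lesssim n\rho^2$, both terms are also $O(\rho^2v^\top(I+\Lambda)^{-1}v)$. Split $v$ into its coordinates with $\lambda_j\le\rho$ and those with $\lambda_j>\rho$. Applying the first bound to the first part and the second bound to the second part gives (11).

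*Step 2.* We show that $\|\hat A_{22}\|\lesssim\kappa\rho^2$. By (9), $\|\hat A_{22}\|\lesssim\rho+\rho^2$. This suffices unless $\rho\le1$ and $\lambda_r\ge K\rho$, where $K$ is a large constant.

In that case (F1) gives $G^\top G/n\succeq(1-\rho/4)I$, so

$$\hat A_{11}\succeq\tfrac34\Lambda-C\rho I\succeq\tfrac12\Lambda.$$

Also $\hat A_{21}=Z^\top G(I+\Lambda)^{1/2}/n-R_{21}$. Here $\|R\|\lesssim\rho$, and $\|Z^\top G\|/n\lesssim\rho$ by (F1) applied conditionally on $G$. Thus $\|\hat A_{21}\Lambda^{-1/2}\|^2\lesssim\kappa\rho^2$. Since $\hat A$ has rank $r$, we have $\hat A_{22}=\hat A_{21}\hat A_{11}^{-1}\hat A_{21}^\top$, and the claim follows.

*Step 3.* Because $\operatorname{tr}R=0$,

$$(d-r)\hat\sigma^2=\operatorname{tr}\hat\Sigma_{22}-\operatorname{tr}\hat A_{22}+\operatorname{tr}R_{11}.$$

Steps 1–2 and (F2) give $|\hat\sigma^2-1|\lesssim\sqrt{t/n}+\kappa r/n$. Put $a=v_1^\top\hat A_{11}v_1$ and $h=\|v_1\|^2\le1$. Since $\theta_i=v_1^\top\Lambda v_1$, (F2) and (11) yield

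$$|a-\theta_i|\lesssim(\theta_i+h)\sqrt{t/n}+\kappa r/n+B_i.$$

The inequality $\lambda_j+\rho^2/(\lambda_j+\rho)\ge\max(\lambda_j,\rho)$ implies $h\le\kappa(\theta_i+B_i)$. Hence

$$h\sqrt{t/n}\le\sqrt{ht/n}\le\sqrt{\kappa\theta_it/n}+B_i+\kappa t/n.$$

So $|a-\theta_i|\lesssim\Delta$, where $\Delta$ denotes the right side of (4).

It remains to bound $\hat\theta_i-a=2v_2^\top\hat A_{21}v_1+v_2^\top\hat A_{22}v_2$. Rotating the columns of $Z$ preserves the law of the data and the value of $a$. We may therefore replace $v_2$ by an independent uniform vector of the same length. Since $\hat A\succeq0$, we have $\|\hat A_{21}v_1\|^2\le a\|\hat A_{22}\|$. By (F4) and Step 2,

$$v_2^\top\hat A_{22}v_2\lesssim\kappa(r+t)/n,\qquad|v_2^\top\hat A_{21}v_1|\lesssim\sqrt{a\kappa t/n}.$$

Both are $O(\Delta)$, because $a\le\theta_i+C\Delta$. ∎

The next two lemmas show that the leading sample eigenvectors retain part of every factor.

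**Lemma 1 (Overlap from an Eigenvalue Gap).** *Let $M\succeq\mu I$ be symmetric, let $V$ contain its top $r$ eigenvectors, and let $U$ be an $r$-frame. Suppose $U_\perp^\top MU_\perp\preceq bI$, and the $r$-th largest eigenvalue of $M$ is at least $b+g$ with $g>0$. Then $s_{\min}(U^\top V)^2\ge g/(g+b-\mu)$.*

*Proof.* A unit vector $v$ in the range of $V$ equals $(M-\mu I)^{1/2}f$ for some $f$ with $\|f\|^2\le1/(g+b-\mu)$. Therefore $\|U_\perp^\top v\|^2\le(b-\mu)/(g+b-\mu)$. ∎

**Lemma 2 (Overlap above the Threshold).** *Under PPCA, let $\lambda_r\ge(1+\eta)\rho$ and $r+t\le c\min(n,d)$. With probability at least $1-Ce^{-t}$, the matrix $V=[u_1,\dots,u_r]$ satisfies $s_{\min}(U^\top V)^2\gtrsim1/(1+\rho)$.*

*Proof.* Put $a=1+\eta$ and $g_0=a+1/a-2>0$. Let $J$ be the adjacency matrix of a path on $q$ vertices, with $a$ added to its first diagonal entry. The Rayleigh quotient of $(a^{-j})_{j\le q}$ tends to $a+1/a$ as $q\to\infty$. Fix $q=q(\eta)$ with $\lambda_{\max}(J)\ge2+3g_0/4$.

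We have $XX^\top\succeq X_0X_0^\top$ for $X_0=[\sqrt{1+a\rho}\,G,Z]$. Rotate the rows so that $G$ becomes $(G^\top G)^{1/2}$ on top of zeros. Then rotate the last $d-r$ columns so that their first $r$ rows become a positive definite $r\times r$ block followed by zeros. The remaining $(n-r)\times(d-r)$ block is again standard Gaussian, so the operation can be repeated on it.

After $q$ rounds, the first $qr$ rows form a block bidiagonal matrix $\sqrt nB$. The diagonal blocks of $B$ are $\sqrt{1+a\rho}\,D_1,D_2,\dots,D_q$, and its superdiagonal blocks are $T_1,\dots,T_q$. The matrices $nD_j^2$ and $nT_j^2$ are standard $r\times r$ Wishart, with $n-(j-1)r$ and $d-jr$ degrees of freedom. By (F1),

$$\|D_j-I\|+\|T_j-\rho I\|\lesssim\sqrt{(r+t)/n}\le\sqrt c\,\min(1,\rho).$$

Multiplying out the blocks gives

$$\big\|BB^\top-[(1+\rho^2)I+\rho J]\otimes I_r\big\|\lesssim\sqrt c\,\rho.$$

The top eigenvalue of the Kronecker product has multiplicity at least $r$. For small $c$, it follows that $l_r\ge(1+\rho)^2+g_0\rho/2$, while $l_+\le b:=(1+\rho)^2+g_0\rho/4$. Apply Lemma 1 to $\hat\Sigma$ with $\mu=l_-$ and $g=g_0\rho/4$. By (9), $b-\mu\lesssim\rho(1+\rho)$, which gives the claim. ∎

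**Proof of Theorem 3.** *Proof of (5).* The quantity $n\sum_{j>r}l_j=(n-r)(d-r)\bar\sigma^2$ is the squared Frobenius distance from $X$ to the matrices of rank at most $r$. Projecting the columns of $X$ onto the range of $G$ bounds it above by a $\chi^2_{(n-r)(d-r)}$ variable. Since $XX^\top\succeq GG^\top+ZZ^\top$, it is bounded below by

$$\|[G,Z]\|_F^2-r\|[G,Z]\|^2\ge nd-r(n+d)-C(r+\sqrt t)\sqrt{nd}.$$

Hence $|\bar\sigma^2-1|\lesssim(r+\sqrt t)/\sqrt{nd}$. By (F2), $I_2$ contains $\theta_i$ when $L$ is large, and its length has the order stated in (5). Since $\tilde\theta_i\in I_2$, (5) follows.

*Proof of (6).* The sample defining $V$ has size $n_0\ge(1-\eta/4)n$, so $\lambda_r\ge(1+\eta/2)\sqrt{d/n_0}$. By Lemma 2, $s_{\min}(U^\top V)\ge\alpha$, where $\alpha^2=c_1/(1+\rho)$ and $c_1=c_1(\eta)>0$. Decreasing $c$ does not change $c_1$.

Call a unit vector $v$ *admissible* if $\|U^\top v\|\le\alpha/4$. For such $v$, we have $s_{\min}(U^\top(I-vv^\top)V)\ge3\alpha/4$. Since $(I-vv^\top)V$ has norm at most 1, also $s_{\min}(U^\top\bar V)\ge3\alpha/4$.

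Next, $(r+t)/d\le2c/(1+\rho)$. For small $c$, (F4) shows that $\|U^\top O\|\le\alpha/4$ and that the random vector $o$ is admissible. For admissible $v$, the matrices $K_{1,2}=(\bar V\pm O)^\top U$ thus have $s_{\min}(K_a)\ge\alpha/2$.

The columns of $v$, $(\bar V+O)/\sqrt2$ and $(\bar V-O)/\sqrt2$ are orthonormal, so the noise terms of $y,z_1,z_2$ are independent. Conditionally on $V,v,O$, we are in the setting of Theorem 1 with

$$\psi=1,\qquad w=\Lambda^{1/2}U^\top v,\qquad H_a=K_a\Lambda^{1/2},\qquad N_a=2H_a^{-1}H_a^{-\top}\preceq8\alpha^{-2}\Lambda^{-1}.$$

Therefore $\varphi^2\le3/2$, and we may take $\nu=1+8/(\alpha^2\lambda_r)\lesssim\kappa$. The condition on $\nu^2(r+t)$ follows from (2).

Taking $v=o$ gives $|\check\sigma^2-1|\lesssim\sqrt{t/n}$. So $I_1$ also contains $\theta_i$ when $L$ is large, and neither projection increases the error. There are two cases.

- If $\kappa\theta_i>c_1/16$, then $\min(1,\kappa\theta_i)\gtrsim1$. The error is at most the length of $I_1$, which is $O((1+\theta_i)\sqrt{t/n})$.
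- If $\kappa\theta_i\le c_1/16$, then $\|U^\top e_i\|^2\le\theta_i/\lambda_r=\kappa\theta_i/(1+\lambda_r)\le\alpha^2/16$. So $e_i$ is admissible, and Theorem 1 bounds the error by a constant times $\sqrt{\kappa\theta_it/n}+\kappa\sqrt{(r+t)t}/n$.

This proves (6) for $\tilde\theta_i$. Dividing by $\check\sigma^2$ changes the constant and adds $O(\theta_i\sqrt{t/n})$. ∎

**Proof of Theorem 4.** The upper bounds follow from the zero estimator and from Theorem 3 with a sufficiently large constant $t$. When $\sigma^2$ is known, use $\hat\Sigma_{ii}-\sigma^2$ and (F2) in part (ii).

For the lower bounds take $\sigma=1$. We use Le Cam's argument. Suppose two priors on $\mathcal P(\lambda,s)$ each fix $\theta_i$, at values $\Delta$ apart, and their mixtures have total variation distance below $1/2$. Then $\mathcal R\ge\Delta/2$. By Pinsker's inequality, a small constant Kullback–Leibler (KL) divergence suffices.

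Let $\mathbb P_w$ be the model in which $r$ anchor features, other than $i$, have loading matrix $\sqrt\lambda I_r$, feature $i$ has loading $w$, and the rest are noise. It has $\lambda_r\ge\lambda$.

*(a) The term $s/\sqrt n$, for every $\lambda$.* Take $w=\sqrt s\,e_1$ and use anchor loadings $\sqrt{2\lambda}I_r$ instead. Multiply the first column of $W$ by $\sqrt{1-b}$, with $b=c/\sqrt n$. This amounts to changing the variance of $\gamma_1$ to $1-b$. By data processing, the KL divergence is $O(nb^2)$. Hence $\mathcal R\gtrsim s/\sqrt n$.

*(b) The middle term in (i).* Under $\mathbb P_w$, the standardized anchors $\zeta$ are $\mathcal N(0,I_r)$, and

$$x_i\mid\zeta\sim\mathcal N\big(w^\top\zeta/\sqrt\kappa,\ 1+\|w\|^2/(1+\lambda)\big).$$

Put $s_0=\min(s,1/\kappa)$. Compare $w=\sqrt{s_0}\,e_1$ with $\sqrt{s_0(1-b)}\,e_1$. The KL divergence is at most $Cnb^2(s_0/\kappa+s_0^2)\le2Cnb^2s_0/\kappa$. Choose $b=c\min\{1,\sqrt{\kappa/(ns_0)}\}$. Since $\kappa\le2\sqrt n$ by (2),

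$$\mathcal R\gtrsim\min\{s_0,\sqrt{\kappa s_0/n}\}\gtrsim\min\{s,\sqrt{\min(1,\kappa s)/n}\}.$$

*(c) The last term in (i).* Let $\tau\le1/4$, and draw $w$ uniformly from $\{\pm\sqrt{\tau/r}\}^r$. The covariance of $(x_i,\zeta)$ is $I+E_w$, where

$$E_w=\begin{pmatrix}\tau&w^\top/\sqrt\kappa\\w/\sqrt\kappa&0\end{pmatrix},\qquad\|E_w\|<1.$$

Let $L_w$ be the likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ for the whole sample. For $q=w^\top w'/\kappa$, a Gaussian integral gives

$$\mathbb E_{\mathbb P_0}L_wL_{w'}=\det(I-E_wE_{w'})^{-n/2}=\big((1-q)^2-\tau^2\big)^{-n/2}\le e^{nq+2n\tau^2}.$$

The last step uses $|q|\le\tau$ and $-\ln(1-z)\le z+z^2$ at $z=q\pm\tau$. The mixture likelihood ratio $\bar L$ therefore satisfies

$$\mathbb E_{\mathbb P_0}\bar L^2\le e^{2n\tau^2}\cosh^r\Big(\frac{n\tau}{\kappa r}\Big)\le\exp\Big(2n\tau^2+\min\Big\{\frac{n^2\tau^2}{2\kappa^2r},\frac{n\tau}\kappa\Big\}\Big).\tag{12}$$

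Take $\tau=c\min(s,\kappa\sqrt r/n)$. Since $\kappa^2r\le n$ by (2), the right side is close to 1. Hence $\mathcal R\gtrsim\tau$. Parts (a)–(c) prove (i).

*(d) Below the threshold.* Give each of the factors $2,\dots,r$ one anchor with loading $\sqrt\lambda$. These anchors are independent of the other features and can be discarded. Let factor 1 have loading $\sqrt\tau$ on feature $i$, and independent uniform loadings $\pm\sqrt{\lambda/p}$ on the remaining $p=d-r$ features. Then $\lambda_r\ge\lambda$. We compare $\tau>0$ with $\tau=0$.

Let $g\sim\mathcal N(0,I_n)$ contain the values of factor 1, and let $\mathcal G=\{\|g\|^2\le(1+\eta)n\}$. Since $n\ge1/c$, Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le1/16$. Let $L_\tau$ be the density, relative to pure noise, of the unnormalized mixture restricted to $\mathcal G$.

Let $g'$ be an independent copy of $g$, with event $\mathcal G'$, and put $\omega=g^\top g'$. Integrating over the noise and the signs gives

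$$\mathbb E(L_\tau-L_0)^2=\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}(e^{\tau\omega}-1)\cosh^p(\lambda\omega/p)\big].$$

By the symmetry $g'\mapsto-g'$, we may replace $e^{\tau\omega}$ by $\cosh(\tau\omega)$. The integrand is then nonnegative, so

$$\mathbb E(L_\tau-L_0)^2\le\mathbb E\big[1_{\mathcal G}(\cosh(\tau\omega)-1)e^{\lambda^2\omega^2/(2p)}\big].$$

Given $g$, we have $\omega\sim\mathcal N(0,\|g\|^2)$. Taking $c\le\eta^2$ ensures that $\beta=\lambda^2\|g\|^2/p\le1-\eta$ on $\mathcal G$. The conditional expectation there equals

$$(1-\beta)^{-1/2}\Big(\exp\frac{\tau^2\|g\|^2}{2(1-\beta)}-1\Big)\le\eta^{-1/2}\big(e^{n\tau^2/\eta}-1\big).$$

For $\tau=\min(s,c/\sqrt n)$ this is at most $1/4$. The full mixtures are then within $1/4+1/16$ in total variation. Thus $\mathcal R\gtrsim\min(s,1/\sqrt n)$, which together with (a) proves (ii). ∎

**Proof of Corollary 1.** Take $\sigma=1$ and put $\tau_0=\kappa\sqrt{(r+t)t}/n\ge\kappa t/n$. By (6) and a union bound, all features satisfy

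$$|\tilde\theta_i-\theta_i|\le C\big(\theta_i\sqrt{t/n}+\sqrt{\theta_i\tau_0}+\tau_0\big)\le\theta_i/2+C'\tau_0.$$

The ranking is correct once $\min_{i\in S}\theta_i>4C'\tau_0$.

For the converse, let $\tau=c\kappa\sqrt{(r+\ln d)\ln d}/n$. By (2), $\tau\le c\sqrt{(\ln d)/n}\le\min(\lambda,1/4)$. Use the prior in (c), placing the extra feature uniformly among the $d-r$ non-anchors. Then $m=r+1$, and every true feature has SNR at least $\tau$.

In (12), use the first term of the minimum if $r\ge\ln d$ and the second otherwise. This gives $\mathbb E_{\mathbb P_0}\bar L_j^2\le\sqrt d$ for each position $j$. Let $\mathcal A_j$ be the event that the selector returns the anchors and $j$. These events are disjoint. By Cauchy–Schwarz, the average success probability is at most

$$\frac1{d-r}\sum_jd^{1/4}\,\mathbb P_0(\mathcal A_j)^{1/2}\le\frac{d^{1/4}}{\sqrt{d-r}}\le\frac12,$$

where the last step uses $1\le r\le cd$. ∎

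**Proof of Theorem 5.** We first construct the views, using (F2) and (F3) at level $\ln(Cd/\delta)$. By (7) and a union bound, $q_j/\Sigma_{jj}\in[1/2,2]$ for all $j$. Each scaled feature $\bar x_j$ therefore has noise variance at most 2 and squared loading norm at most 2.

Let $\bar W_a$ be the loading matrix of $\bar x_{J_a}$. Apply (F5) to the matrices $1\{j\in J_a\}w_jw_j^\top/\Sigma_{jj}$. Except with probability $2re^{-\lambda_*/16}$, both halves satisfy $\bar W_a^\top\bar W_a\succeq\lambda I$, where $\lambda=\lambda_*/8$. Condition on the scales and the partition.

Fix $a$. Let $U$ be an orthonormal basis of the range of $\bar W_a$, and let $\bar X$ be the data matrix of $\bar x_{J_a}$ in batch 5. Put $Y=\bar XU$ and $Z=\bar XU_\perp$. The rows of $Y$ have covariance at least $\lambda I$, so (F2) applied after whitening gives $Y^\top Y/k\succeq\lambda I/2$. The rows of $Z$ have covariance at most $2I$. By (F3),

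$$\|ZZ^\top/k-\tau I\|\le\omega:=C(1+\rho)\qquad\text{for some }0\le\tau\le2d/k.$$

Since $\bar X\bar X^\top=YY^\top+ZZ^\top$, Weyl's inequality shows that the $r$-th sample eigenvalue is at least $\lambda/2+\tau-\omega$. By (7), $\lambda\ge8\omega$. So Lemma 1 applies with $\mu=0$, $b=\tau+\omega\lesssim(1+\rho)^2$ and $g=\lambda/4$. Using (7) again,

$$s_{\min}(\bar W_a^\top V_a)^2\ge\frac{\lambda^2}{\lambda+4b}\ge8.$$

These events have total failure probability at most $\delta$ and do not depend on $i$.

Zeroing coordinate $i$ changes $V_a^\top\bar W_a$ by at most $\sqrt2$ in norm. Each view thus has a loading matrix $H_a$ with $s_{\min}(H_a)\ge\sqrt2$, and noise covariance at most $2I$. Hence $N_a\preceq I$. The target and the two views use disjoint features, so their noise terms are independent. Theorem 1, with $\nu=2$ and $\varphi^2\le\Sigma_{ii}$, and a union bound over $F$ give (8).

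In (i), the hypothesis and (8) imply $\tilde\sigma_i^2\ge\sigma_i^2/2$. Therefore

$$|\widetilde{\mathrm{SNR}}_i-s|\le\frac{2}{\sigma_i^2}\big(|\tilde\theta_i-\theta_i|+s|\tilde\sigma_i^2-\sigma_i^2|\big),$$

and (8) gives the claim.

For (ii), put $\tau_0=\sqrt{(r+t)t}/n$. By (8), $|\tilde\theta_i-\theta_i|\le\theta_i/2+C'\tau_0\Sigma_{ii}$. A noise feature thus has score $\tilde\theta_i/q_i\le2C'\tau_0$. A true feature has $\theta_i/\Sigma_{ii}\ge\min(1,\mathrm{SNR}_i)/2>10C'\tau_0$, by the hypothesis and (7). Its score therefore exceeds $2C'\tau_0$. ∎
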